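# Minimizing Time-to-Rank Beyond Linear Weights: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting platform shows a user a list of $m$ alternatives, and she rearranges it by drag-and-drop until it matches her preference. Moving an alternative by $\ell$ positions takes time $w(\ell)$. Which list should the platform show? Li et al. (2019) posed this question and gave an approximation scheme for linear $w$, where it reduces to Kemeny aggregation. For sublinear weights, their guarantee deteriorates with $m$. We give a randomized *polynomial-time approximation scheme* for every concave weight function of polynomial growth, including affine weights and concave power laws. It works for *every* preference distribution that can be sampled. For all concave weights, we give an approximation within an absolute constant. Some growth condition is necessary: under the Small Set Expansion Hypothesis, constant weights and logarithmic weights (Fitts' law) are hard to approximate within any factor below $4/3$.

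## 1 Introduction

Online polls often collect rankings by asking users to reorder a list. The effort this takes depends on the list they start from. Li et al. (2019) formalized the problem of recommending the list that minimizes the expected *time-to-rank*. Their model consists of a distribution over the user's preferences and a *weight function* giving the duration of each move.

Their algorithms rest on the linear case, in which time-to-rank is the Kendall tau distance. Other weights are handled by comparison with linear ones. However, picking up an item has a fixed cost, and a long drag can be much faster per position than a short one (Fitts, 1954). In their own experiments, the number of moves alone was the best-fitting model for 379 of 836 workers.

Nonlinear weights change the answer. Suppose the preference is equally likely to be $(a,x_1,\dots,x_{m-2},b)$ or $(b,x_1,\dots,x_{m-2},a)$. Both rankings are Kemeny-optimal, and recommending either costs at least $(m-2)w(1)/2$. Recommending $(x_1,\dots,x_{m-2},a,b)$ costs at most $w(m-1)$. Thus neither a Kemeny ranking nor the best observed ranking is a constant approximation for sublinear $w$.

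**Our Contributions.** We prove three results about the recommendation problem.

- Our main result is an *approximation scheme* for all concave weights of polynomial growth and all distributions (Theorem 3).
- For arbitrary concave weights, we give a *constant-factor approximation* (Theorem 2).
- For constant and logarithmic weights, we prove conditional *hardness of approximation* (Theorem 1).

### 1.1 Overview of Our Approach

Placing an alternative lower in the list makes its own move longer, but it spares other alternatives from passing it. With concave weights these savings interact, and the objective is no longer a sum over pairs.

We first use submodular minimization to give each alternative a *home*, above which it need not travel far. We then split the list recursively at random, and we choose among polynomially many orders inside each final block. The long downward relocations are governed by a submodular function, but this function depends on the orders chosen in all the blocks.

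To optimize both together, we run a constant number of gradient steps against the unknown optimal orders. We show that the gradients can be described well enough with $O(\log m)$ bits along each branch of the recursion. A dynamic program searches over these descriptions (Theorem 4).

**Applicability.** Our algorithms need only samples, so they cover mixtures of Plackett-Luce or Mallows models with any number of components. The constants and exponents are large, and we make no claim of practicality.

**Additional Related Work.** Kemeny aggregation is NP-hard for three voters (Peters, 2026) and has an approximation scheme (Kenyon-Mathieu and Schudy, 2007). From the latter work we take the idea of splitting a good ranking until its blocks become dense. Karpinski and Schudy (2009) extend that scheme to certain constraints of bounded arity, whereas each of our cost terms can involve all alternatives. Aggregation has also been studied with Lehmer codes (Li, Mazumdar and Milenkovic, 2017) and top-difference distances (Aveni et al., 2024). Under the Ulam distance it has no approximation scheme unless P = NP (Azgor et al., 2026).

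Our proofs use shifted dissections (Arora, 1998), exhaustive sampling (Arora et al., 1999), local inversion counts (Gopalan et al., 2007) and dual averaging (Xiao, 2010). Gradient methods were applied to Lovász extensions by Hazan and Kale (2012) and to scenario trees by Zhang and Jaillet (2025). Describing an object by the corrections given to a learner is an idea found in Aaronson (2005) and Hardt and Rothblum (2010).

## 2 Preliminaries

Let $A$ be a set of $m$ alternatives, and let $[t]=\{1,\dots,t\}$. For a ranking $\sigma$, write $P_\sigma(a)$ for the set of alternatives above $a$ and $B_\sigma(a)$ for the set below it.

The user's preference $\tau$ is drawn from a distribution $\mathcal D$. This is either the uniform distribution on an explicit *profile* (a list of rankings) or is accessed through independent samples. Randomized approximation algorithms must succeed with probability at least $2/3$.

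## 3 Modeling User Behavior

### 3.1 Sorting Algorithms

The user turns the recommendation $\sigma$ into $\tau$ by any mixture of insertion sort and selection sort steps. All such mixtures produce the same multiset of move lengths (Li et al., 2019, Lemma 1). Insertion sort moves $a$ past exactly the set $P_\sigma(a)\cap B_\tau(a)$. With $w(0)=0$, we therefore have
$$\mathrm{time}_w(\sigma,\tau)=\sum_{a\in A}w\big(|P_\sigma(a)\cap B_\tau(a)|\big).$$

### 3.2 Drag-and-Drop Time

**Definition 1.** A weight function $w$ is *concave* if $w(0)=0<w(1)$ and its increments are nonnegative and nonincreasing. It has *polynomial growth* if, for some integer $K$, we have $w(K\ell)\ge 2w(\ell)$ for all integers $\ell\ge1$.

Both properties hold if $w(\ell)=d+c\ell^p$ for $\ell\geq 1$, where $c>0$, $d\ge0$ and $0<p\le1$. We assume that $w(\ell)$ is rational and computable in time polynomial in $\ell$. Irrational examples are handled by rounding the increments up to powers of $1+\varepsilon$.

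## 4 Formulation of Recommendation Problem and Theoretical Results

**Definition 2 ($(\mathcal D,w)$-Recommendation).** Find a ranking $\sigma$ minimizing $F(\sigma)=\mathbb E_{\tau\sim\mathcal D}[\mathrm{time}_w(\sigma,\tau)]$.

We write $\sigma^*$ for an optimal ranking and $\mathrm{OPT}=F(\sigma^*)$. Table 1 compares the guarantees.

| Weight function | Proved by Li et al. | This paper | Conditional hardness |
|---|---|---|---|
| $d+c\ell$ | $1+d/c+\varepsilon$ | $1+\varepsilon$ | |
| $d+c\ell^p$, $0<p<1$ | $O(m^{1-p})$ | $1+\varepsilon$ | |
| $d+c\log(1+\ell)$ | $O(m/\log m)$ | $O(1)$ | $4/3-\varepsilon$ |
| constant | $O(m)$ | $O(1)$ | $4/3-\varepsilon$ |

*Table 1: Approximation ratios for fixed $c>0$ and $d\geq 0$.*

**Theorem 1 (Hardness).** *Let $w$ be concave with $w(\ell^2)\le Cw(\ell)$ for some $C$ and all $\ell$. Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then for no $\varepsilon>0$ does $(\mathcal D,w)$-Recommendation have a randomized polynomial-time $(4/3-\varepsilon)$-approximation, even on explicit profiles.*

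**Theorem 2 (Constant approximation).** *There is an absolute constant $C_0$ such that $(\mathcal D,w)$-Recommendation has a polynomial-time $C_0$-approximation for every concave $w$ and every $\mathcal D$. The algorithm is deterministic on explicit profiles.*

**Theorem 3 (PTAS).** *Fix a concave $w$ of polynomial growth and $\varepsilon>0$. Then $(\mathcal D,w)$-Recommendation has a randomized polynomial-time $(1+\varepsilon)$-approximation for arbitrary $\mathcal D$.*

**Remark 1.** Li et al. (2019, Remark 2) assert without proof that their scheme extends to affine weights. Their reduction to feedback arc set does not give this, because the number of moves is not a sum over pairs. Theorem 3 supplies a scheme whenever the slope is positive.

The proof of Theorem 3 reduces to the following problem, which does not involve rankings.

**Definition 3 (Tree program).** We are given a rooted tree with at most $N$ nodes and depth at most $\log_2N$, together with the following data.

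- Each leaf $u$ has a mass $\nu(u)>0$. The total mass below a node $v$ is $\nu(v)$.
- Each internal node $v$ owns a set $I_v$ of coordinates. Its block $z_v$ ranges over an explicit polytope $X_v\subseteq[0,1]^{I_v}$. Each coordinate $i$ has a bound $\lambda_i\ge0$.
- Each leaf $u$ has at most $N$ options $s$. Each option has a convex function $g_{u,s}$ on the unit cube of the coordinates owned by the ancestors of $u$. At any point, we can compute in polynomial time its value and a subgradient whose $i$th entry lies in $[0,\nu(u)\lambda_i]$.

The goal is to choose $z$ and options $s_u$ minimizing $d(z)+\sum_ug_{u,s_u}(z)$, for a given affine function $d$.

Let $D(v)$ be the sum of $\lambda_i$ over the coordinates owned by $v$ and its ancestors. Put
$$\Lambda=\sum_{u\text{ leaf}}\nu(u)D(u)=\sum_v\nu(v)\sum_{i\in I_v}\lambda_i .$$

**Theorem 4 (Tree programs).** *For fixed $\varepsilon>0$, a randomized algorithm finds a solution whose expected cost exceeds the optimum by at most $\varepsilon\Lambda$, in time polynomial in $N$ and the input length.*

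All proofs appear in the Appendix.

## 5 Conclusion and Future Work

Time-to-rank can be minimized almost exactly well beyond linear weights, but apparently not under Fitts' law. We leave open the best ratio for constant and logarithmic weights. Also open are weights between the hypotheses of Theorems 1 and 3, such as those growing like $e^{\sqrt{\log\ell}}$, and convex weights. A deterministic or practical scheme would be valuable.

## References

- S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.
- S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*, 1998.
- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
- A. Aveni, L. Crippa, G. Principi. On the weighted top-difference distance. arXiv:2403.15198, 2024.
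- S. R. Azgor, D. Chakraborty, L. V. Cuong, D. Das, M. Habib, T. L. Nguyen. Ulam rank aggregation is hard to approximate for four rankings. arXiv:2609.05874, 2026.
- P. Fitts. The information capacity of the human motor system in controlling the amplitude of movement. *J. Exp. Psychology*, 1954.
- P. Gopalan, T. S. Jayram, R. Krauthgamer, R. Kumar. Estimating the sortedness of a data stream. *SODA*, 2007.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- E. Hazan, S. Kale. Online submodular minimization. *JMLR*, 2012.
- M. Karpinski, W. Schudy. Approximation schemes for the betweenness problem in tournaments and related ranking problems. arXiv:0911.2214, 2009.
- C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.
- H. Li, S. Sikdar, R. Vaish, J. Wang, L. Xia, C. Ye. Minimizing time-to-rank: A learning and recommendation approach. arXiv:1905.11984, 2019.
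- P. Li, A. Mazumdar, O. Milenkovic. Efficient rank aggregation via Lehmer codes. arXiv:1701.09083, 2017.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.
- D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.
- P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.
- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *JCTB*, 2000.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

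## 6 Appendix

### 6.1 Additional Preliminaries

From now on, $O(\cdot)$ hides absolute constants. Normalize $w(1)=1$ and extend $w$ to $[0,\infty)$ by linear interpolation. Then $w$ is subadditive, $w(x)\le x$, and $w(cx)\le cw(x)$ for $c\ge1$. Define
$$f_a(S)=\mathbb E_\tau\, w(|S\cap B_\tau(a)|),\qquad\text{so that}\qquad F(\sigma)=\sum_af_a(P_\sigma(a)).$$
Each $f_a$ is monotone, submodular and subadditive, and $f_a(S)\le w(|S\setminus\{a\}|)$.

Let $\omega(\gamma)=\sup_{x>0}w(\gamma x)/w(x)$, and note that $\omega(\gamma)\geq\gamma$. Polynomial growth gives $w(2Kx)\ge2w(x)$ for all real $x>0$, and hence $\omega(\gamma)\to0$ as $\gamma\to0$.

If $S$ is fixed and a random subset $S'\subseteq S$ contains each element with probability $O(\gamma)$, then Jensen's inequality gives
$$\mathbb E f_a(S')=O(\omega(\gamma))\,f_a(S).\tag{1}$$

**Lemma 1.** *A constant ratio $c$ on explicit profiles yields the ratio $c(1+O(\varepsilon))$ with sample access.*

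*Proof.* All times lie in $[0,m^2]$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(m/\varepsilon)$ samples give, with high probability, an empirical objective $\hat F$ with $|\hat F-F|\le\varepsilon/4$ everywhere, where $\varepsilon\leq 1$. Run the algorithm on the sample, repeating it to amplify its success probability. Return the $\hat F$-best ranking among its outputs and the samples.

If $\mathrm{OPT}\ge1/4$, the claim is immediate. Otherwise $\hat F(\sigma^*)<1/2$. The time between distinct rankings is at least 1, so more than half of the samples equal $\sigma^*$. Every other ranking then has $\hat F>1/2$, and $\sigma^*$ is returned. ∎

We therefore prove Theorems 2 and 3 for explicit profiles.

### 6.2 Relevant Computational Problems

Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. A function $Q$ on $[m]^A$ is *submodular* if $Q(y\wedge y')+Q(y\vee y')\le Q(y)+Q(y')$.

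**Proposition 1 (Schrijver, 2000, for ring families).** *A submodular function on $[m]^A$ can be minimized in polynomial time, given a value oracle.*

**Proposition 2 (Lovász, 1983).** *If $g$ is a submodular set function, then its extension $z\mapsto\int_0^1g(\{i:z_i>t\})\,dt$ is convex on the unit cube. At each point it has an efficiently computable subgradient whose $i$th entry is a marginal value $g(S\cup\{i\})-g(S)$.*

The *Small Set Expansion Hypothesis* (Raghavendra and Steurer, 2010) says that for every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular weighted graph, decide whether some set with a $\delta$ fraction of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

**Proposition 3 (Manurangsi, 2017, Lemma 9).** *Assume this hypothesis and fix $\delta>0$. Given a bipartite graph with $n$ vertices per side, it is NP-hard to decide whether it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ or contains no $K_{\delta n,\delta n}$.*

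### 6.3 Proof of Theorem 1

Take a graph from Proposition 3 with sides $X,Y$ and $n$ large. Choose $J$ with $C^{1/J}\le1+\delta$. Since $w(n^{4J})\le Cw(n^{2J})$, some $\ell\in\{n^{2J},n^{2J+2},\dots,n^{4J-2}\}$ satisfies $w(n^2\ell)\le(1+\delta)w(\ell)$.

The alternatives are $n\ell$ copies of each vertex of $X$, so $m=n^2\ell$. Fix a master order on them. To draw $\tau$, pick $y\in Y$ uniformly. List the copies of its neighbors in master order, and then all other alternatives in uniformly random order.

Suppose $(X',Y')$ is a large biclique. Recommend the copies of $X'$ first, in master order. None of them moves when $y\in Y'$. Hence
$$\mathrm{OPT}\le(3/4+\delta)\,m\,w(m)\le(3/4+\delta)(1+\delta)\,m\,w(\ell).$$

Now suppose there is no $K_{\delta n,\delta n}$, and fix any $\sigma$. Let $X'$ consist of the vertices with at least $\ell$ copies in the first $\lceil2\delta m\rceil$ positions. Then $|X'|\ge2\delta n-1\ge\delta n$. So all but $\delta n$ vertices $y$ have a non-neighbor in $X'$. For such a $y$, every copy of a neighbor outside this prefix moves at least $\ell$ positions.

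Among the copies of non-neighbors, the $j$th in $\sigma$ passes a number of the others that is uniform on $\{0,\dots,j-1\}$. In expectation, at most $\ell(1+\ln m)=o(m)$ of them move fewer than $\ell$ positions. Thus $F(\sigma)\ge(1-4\delta)\,m\,w(\ell)$.

The gap tends to $4/3$ as $\delta\to0$. Since $F$ can be estimated by sampling, Lemma 1 completes the proof. ∎

### 6.4 Proof of Theorem 2

Fix a *base ranking* $\rho$, and name the alternatives $1,\dots,m$ in its order. A *key vector* is any $y\in[m]^A$. It *fits* $\sigma$ if the keys are nondecreasing from the top of $\sigma$ to the bottom. Put
$$S^y_t=\{b:y_b\le t\},\qquad \|y\|=\sum_aw(|y_a-a|),$$
$$V(y)=\sum_af_a(S^y_a),\qquad Q(y)=V(y)+\|y\|.$$
The function $Q$ is submodular, because $S_t^{y\wedge y'}=S_t^y\cup S_t^{y'}$ and $S_t^{y\vee y'}=S_t^y\cap S_t^{y'}$.

**Lemma 2.** *For key vectors $y$ and $y'$, we have $\sum_af_a(S^y_{y'_a})\le V(y)+2\|y\|+4\|y'\|$. If $y$ fits $\sigma$, then $|F(\sigma)-V(y)|\le6\|y\|$.*

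*Proof.* Let $d_a=|y'_a-a|$ and $C_a=\{b\ne a:|y_b-a|\le d_a\}$. Apart from $a$, the sets $S^y_{y'_a}$ and $S^y_a$ differ only within $C_a$. When $y'=y$ fits $\sigma$, the same holds for $P_\sigma(a)$ and $S^y_a$. So it suffices to show that $\sum_aw(|C_a|)\le4\|y'\|+2\|y\|$.

At most $4d_a$ members of $C_a$ have $|y_b-b|\le d_a$, and $w(4d_a)\le4w(d_a)$. Each other member $b$ adds at most $w(j+1)-w(j)$ to this bound, where $j=|y_b-a|\le d_a<|y_b-b|$. For fixed $b$, each $j$ arises from at most two values of $a$. The contributions of $b$ therefore sum to at most $2w(|y_b-b|)$. ∎

**Lemma 3.** *For any rankings $\sigma$ and $\tau$, some $y$ fits $\sigma$ and has $\|y\|=O(\mathrm{time}_w(\sigma,\tau)+\mathrm{time}_w(\rho,\tau))$.*

*Proof.* Join two alternatives by an edge if $\sigma$ and $\rho$ disagree on them, and let the endpoint that is higher in $\tau$ own the edge. If $b$ owns $r_b$ edges, then $\sum_bw(r_b)$ is at most the sum of the two times.

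Let $d_a$ be the largest integer $d\ge0$ such that $a$ has at least $d/2$ neighbors within distance $d$ in $[m]$. If $a<b$ are adjacent, everything between them is adjacent to one of them, so $\max(d_a,d_b)\ge b-a$. Hence $b-d_b\le a+d_a$ for all $b\in P_\sigma(a)$. It follows that
$$y_a=\max\big(\{1\}\cup\{b-d_b:b\in P_\sigma(a)\cup\{a\}\}\big)$$
fits $\sigma$ and satisfies $|y_a-a|\le d_a$.

On $[0,2m]$, the function $w$ is a nonnegative combination of the functions $\min(\cdot,k)$ with integer $k\ge1$. It remains to prove $\sum_a\min(d_a,k)=O(Z)$, where $Z=\sum_b\min(r_b,k)$.

At most $2Z$ edges have length at most $k$, so the terms with $d_a\le k$ sum to at most $8Z$. Call $b$ *heavy* if $r_b>k$. At most $Z$ edges have no heavy endpoint. If $d_a>k$, then one of the following holds.

- The alternative $a$ is heavy. There are at most $Z/k$ such $a$.
- It lies on at least $k/4$ edges with no heavy endpoint. There are at most $8Z/k$ such $a$.
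- At least $1/12$ of the integers in $[a-d_a,a+d_a]$ are heavy. A minimal subcover of these intervals covers each point at most twice, so there are at most $24Z/k$ such $a$. ∎

For each $\rho$ in the profile, the algorithm minimizes $Q$ by Proposition 1 and sorts by the resulting keys. It returns the best ranking found.

Some $\rho$ in the profile has $\mathrm{time}_w(\sigma^*,\rho)\le\mathrm{OPT}$. Lemma 3 with $\tau=\rho$ and Lemma 2 give $\min Q=O(\mathrm{OPT})$ for this base. By Lemma 2, the output costs at most $6\min Q$. This proves Theorem 2. ∎

### 6.5 Proof of Theorem 3

Choose constants $\gamma,\ 1/R,\ \kappa,\ \theta,\ \delta,\ \zeta$ in this order. Each is a negative power of two, sufficiently small in terms of $w$, $\varepsilon$ and the preceding constants. Put $M=\mathrm{OPT}/\varepsilon$, and call a quantity *negligible* if it is $O(\varepsilon\,\mathrm{OPT})$.

#### Step 1: Homes

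Let the base $\rho$ be the output of Theorem 2. By Lemmas 2 and 3, some $y^*$ fits $\sigma^*$ and has $Q(y^*)=O(\mathrm{OPT})$. Put $U_a(t)=f_a([t])$. Using Proposition 1, compute a key vector $h$ minimizing
$$\sum_aU_a(h_a)+\varepsilon Q(h).$$
We call $h_a$ the *home* of $a$. Comparing $h$ with the identity vector gives $Q(h)=O(M)$. Comparing it with $h\wedge y^*$ gives
$$\sum_a\big(U_a(h_a)-U_a(y_a^*)\big)^+\le\varepsilon\big(Q(h\wedge y^*)-Q(h)\big)\le\varepsilon Q(y^*),\tag{2}$$
which is negligible. Define
$$c_\tau(a)=|S^h_{h_a}\cap B_\tau(a)|,\qquad c_a=f_a(S^h_{h_a}),\qquad e_a=U_a(a)+w(|h_a-a|).$$
Both $\sum_ac_a$ and $\sum_ae_a$ are $O(M)$, the former by Lemma 2.

#### Step 2: Sparse intervals

For a key vector $y$, define a measure $\mu_y$ on the line. Each alternative $a$ contributes

- mass $f_a(S_a^y)+U_a(a)+w(|y_a-a|)$ at the point $a$, and
- mass $f_a(S^y_{y_a})+w(|y_a-a|)$ at the point $y_a$.

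By Lemma 2, the total mass is $O(Q(y)+\mathrm{OPT})$.

For an interval $v$ of length $|v|$, let $\hat v$ be $v$ extended by $3|v|/\theta$ on each side. If disjoint intervals $v$ each satisfy $\mu_y(\hat v)>c|v|w(|v|)$, then
$$\sum_v|v|w(|v|)=O\Big(\frac{Q(y)+\mathrm{OPT}}{c\,\theta}\Big).\tag{3}$$
To see this, greedily select intervals with disjoint extensions, longest first. Every interval lies in the threefold dilation of $\hat v$ for some selected $v$ that is at least as long. The intervals assigned to $v$ contribute $O(|v|w(|v|)/\theta)$.

Call $v$ *$y$-sparse* if $\mu_y(\hat v)\le\theta^2|v|w(|v|)$. In a sparse interval, the cost of relocating an alternative hardly depends on the other keys.

**Lemma 4.** *Let $v$ be $y$-sparse, with $r=|v|\ge1$.*

*(a) For every interval $J\subseteq v$, the number of $b$ with $y_b\in J$ differs from $|J\cap[m]|$ by at most $\kappa r$.*

*(b) For every $a$ and all $t,t'\in v\cap[m]$,*
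$$\big|f_a(S^y_{t'})-f_a(S^y_t)-U_a(t')+U_a(t)\big|\le\kappa\big(w(r)+U_a(a)+w(|t-a|)\big).$$

*Proof.* Call $b$ and $y_b$ the endpoints of $b$. Say that $b$ *crosses* $t$ if $b\in S^y_t\triangle[t]$, and that $b$ is *long* if $|y_b-b|\ge\theta r$. A long alternative puts mass at least $\theta w(r)$ on each endpoint. So at most $\theta r$ long alternatives have an endpoint in $\hat v$. At most $2\theta r$ alternatives that are not long cross any given integer. This proves (a), with error $5\theta r$.

For (b), consider the expression on the left for a single $\tau$. It compares two increments of the same sign. By (a), each has magnitude at most $w(2r)$, so the discrepancy is at most $w(2r)$. If $|t-a|\ge r/\theta$, this is at most $\omega(2\theta)w(|t-a|)$ and we are done.

Otherwise, let $E$ be the set of alternatives with one endpoint on each side of $\hat v$. All but $3\theta r$ of the alternatives crossing $t$ lie in $E$, and likewise for $t'$. So the discrepancy is also at most
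$$2\omega(3\theta)w(r)+2w(|E\cap B_\tau(a)|).$$
We may assume $E\ne\emptyset$. Then the set $W$ of the $\lceil r/\theta\rceil$ integers preceding $a$ lies in $\hat v\cap[m]$.

If $\tau$ puts at least half of $W$ below $a$, use the first bound, which is at most $\omega(4\theta)\,w(|[a]\cap B_\tau(a)|)$. These $\tau$ contribute at most $\omega(4\theta)U_a(a)$.

For every other $\tau$, at least half of $W$ is above $a$, so
$$w(|E\cap B_\tau(a)|)\le\frac2{|W|}\sum_{a'\in W}w(|E\cap B_\tau(a')|).$$
Since $E\subseteq S^y_{a'}\cup[a']$ for $a'\in W$, the right side has expectation at most $2\mu_y(\hat v)/|W|\le2\theta^3w(r)$. Taking $\theta$ small proves (b). ∎

#### Step 3: A random tree

Choose $i$ uniformly from $\{0,\dots,\log_2R-1\}$. The *scales* are the numbers $2^iR^j$ with $j\in\mathbb Z$. Let $L_0$ be the least scale that is at least $Rm$. The root cell is $[-\xi,L_0-\xi)$, with $\xi$ uniform in $[0,L_0/R)$. The algorithm depends on $\xi$ only through $\lfloor R\xi\rfloor$. Split each cell $v$ into $R$ half-open children of length $L_v=|v|/R$, and discard cells that miss $[m]$.

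Distinct integers $s,t\in[m]$ *separate* at the smallest cell $v$ containing both. The pair is *good* if $L_v\le\gamma|s-t|$ and neither point lies in the first $\gamma$ fraction of its child. Equal integers also form a good pair.

A fixed pair is bad with probability $O(\gamma)$. Indeed, for large $R$, the probability that a scale lies between $\gamma|s-t|$ and $|s-t|/\gamma$ is at most $\gamma$. If none does, the next larger scale splits the pair with probability at most $\gamma$. Each point is in the first $\gamma$ fraction of its cell at the next smaller scale with probability $\gamma$.

Prune the hierarchy from the top, making $v$ a *leaf* as soon as
$$|v|\le1\qquad\text{or}\qquad\mu_h(\hat v)>\delta|v|w(|v|).$$
Let $A_v=\{a:h_a\in v\}$ and $\mathrm{end}(v)=\max(v\cap[m])$. For $a\in A_v$, the *home child* of $a$ at $v$ is the child containing $h_a$.

Internal nodes are $h$-sparse. By Lemma 4(a), a node of length at most 1 contains at most one home, and every other node has $|A_v|\le2|v|$.

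Given a key vector $y$, call an internal node *$y$-spoiled* if it or an ancestor is not $y$-sparse. Each maximal spoiled node $v$ satisfies $\sum_{a\in A_v}c_a\le\mu_h(v)\le\delta|v|w(|v|)$. By (3) with $c=\theta^2$,
$$\sum_{a:\ h_a\text{ in a }y\text{-spoiled node}}c_a=O(\delta/\theta^3)\,(Q(y)+\mathrm{OPT}).\tag{4}$$

Finally, suppose an internal node $v$ is $y$-sparse and some $a\in A_v$ has $y_a\ne h_a$. Then $\mu_h$ or $\mu_y$ has mass at least 1 at $h_a$. Since $\theta^2R^2<1$, this forces $L_v\ge1$. By Lemma 4(a), for such a node,
$$\text{each child contains at most }2L_v\text{ homes and at most }2L_v\text{ keys of }y.\tag{5}$$

#### Step 4: Plans

A *plan* $(x,\pi)$ specifies an order $\pi_u$ of $A_u$ for each leaf $u$. For each internal $v$ and $b\in A_v$, it also specifies a child $x(b,v)$ of $v$, which is the home child of $b$ or lies to its right. In the latter case $b$ *moves at* $v$.

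Let $P^{x,\pi}(a)$ consist of

- the alternatives above $a$ in the order of its leaf, and
- every $b$ such that $h_a,h_b$ separate at an internal node $v$ and $x(b,v)$ is strictly left of the home child of $a$.

Define the *fee* of $a$ and the cost of the plan by
$$\Delta_a(x)=\sum_{v:\ a\text{ moves at }v}\Big(U_a\big(\mathrm{end}(x(a,v))\big)-U_a(h_a)+3w(L_v)\Big),$$
$$\Phi(x,\pi)=\sum_a\Big(f_a(P^{x,\pi}(a))+\Delta_a(x)\Big).$$

**Lemma 5.** *Every plan can be converted in polynomial time into a ranking $\sigma$ with $F(\sigma)\le(1+\varepsilon)\Phi(x,\pi)+O(\varepsilon\,\mathrm{OPT})$.*

*Proof.* List the leaves from left to right. In each leaf, list the alternatives that never move in the order $\pi$, and give them keys $y_b=h_b$. For any other $b$, let $v_b$ be the highest node at which it moves. Insert $b$ right after the last leaf of $x(b,v_b)$, and set $y_b=\mathrm{end}(x(b,v_b))$. Since $y\ge h$,
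$$Q(y)\le Q(h)+\sum_{b\text{ moves}}w(|v_b|)\le Q(h)+R\,\Phi(x,\pi).$$

If $a$ never moves, then $P_\sigma(a)\subseteq P^{x,\pi}(a)$ by construction. Otherwise put $v=v_a$, and note that $P_\sigma(a)\subseteq S^y_{y_a}$.

Suppose $v$ is $y$-sparse. Every $b$ whose key lies left of the home child of $a$ at $v$ belongs to $P^{x,\pi}(a)$. So (5) gives $f_a(S^y_{h_a})\le f_a(P^{x,\pi}(a))+2w(L_v)$. Apply Lemma 4(b) with $t=h_a$ and $t'=y_a$, using $\kappa w(|v|)\le w(L_v)$. We obtain
$$f_a(P_\sigma(a))\le f_a(P^{x,\pi}(a))+\Delta_a(x)+\kappa e_a .$$

If $v$ is not $y$-sparse, use $S^y_{y_a}\subseteq S^h_{y_a}$ and apply Lemma 4(b) to $h$ instead. This gives $f_a(P_\sigma(a))\le c_a+\Delta_a(x)+\kappa e_a$.

Summing over $a$ and using (4) proves the lemma. ∎

**Lemma 6.** *There is a plan, depending on the tree, with $\mathbb E\,\Phi(x,\pi)\le(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Let $Z$ be the set of $a$ for which $(h_a,y_a^*)$ is bad. Put $y_a=h_a$ on $Z$ and $y_a=y_a^*$ elsewhere. Then $Q(y)\le Q(h)+Q(y^*)=O(M)$. Choose a ranking $\sigma'$ that $y$ fits and that agrees with $\sigma^*$ outside $Z$.

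The set $P_{\sigma'}(a)\setminus P_{\sigma^*}(a)$ lies in the fixed set $S^h_{y_a^*}\cup S^{y^*}_{h_a}\cup S^h_{h_a}$. It contains $b$ only if $a\in Z$ or $b\in Z$. By (1) and Lemma 2,
$$\mathbb EF(\sigma')\le\mathrm{OPT}+O(\omega(\gamma)M).$$

Define the plan as follows. Nothing moves at a $y$-spoiled node, and leaves below such a node are ordered by home. The other leaves are ordered by $\sigma'$. At an unspoiled internal node $v$, let $x(b,v)$ be the child containing $\min\{\max(h_b,y_b),\mathrm{end}(v)\}$. We bound the term of each $a$ in $\Phi$.

*Case I: $h_a$ and $y_a$ separate at an unspoiled internal node $v$.* Let $u$ be the home child of $a$. Then $P^{x,\pi}(a)\subseteq S^y_{h_a}\cup A_u$. By (5), both $|A_u|$ and $|S^y_{y_a}\setminus P_{\sigma'}(a)|$ are at most $2L_v$. Lemma 4(b) yields
$$f_a(P^{x,\pi}(a))\le f_a(P_{\sigma'}(a))+U_a(h_a)-U_a(y_a)+\kappa e_a+O(w(L_v)).$$

If $y_a<h_a$, there is no fee. Otherwise $a$ pays nothing above $v$, and at most $U_a(y_a)-U_a(h_a)+4w(L_v)$ at $v$. At each lower node $v'$ it pays at most $4w(|v'|)$. These lower fees sum to $O(w(L_v))$, because $\omega(1/R)\le1/2$. The pair $(h_a,y_a)$ is good and $y_a=y_a^*$. So the term of $a$ is at most
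$$f_a(P_{\sigma'}(a))+\big(U_a(h_a)-U_a(y_a^*)\big)^++\kappa e_a+O(\omega(\gamma))\,w(|y^*_a-h_a|).$$

*Case II: Case I fails and $h_a$ lies in a spoiled node.* Then $a$ never moves and $P^{x,\pi}(a)\subseteq S^h_{h_a}$. Its term is at most $c_a$.

*Case III: Neither case holds.* Then $h_a$ and $y_a$ lie in the same leaf. So $a$ never moves, and $P^{x,\pi}(a)\subseteq P_{\sigma'}(a)$.

By (2), (4) and the choice of constants, $\Phi(x,\pi)$ exceeds $F(\sigma')$ by a negligible amount. ∎

#### Step 5: Bounding the influence of a move

A tree program requires each coordinate's influence to be bounded uniformly over its node. We modify $\Phi$ to achieve this.

Put $\eta=\gamma/(8R)$ and fix $\tau$. At an internal node $v$, say that $b\in A_v$ *hits* $a\in A_v$ if the home child of $b$ is strictly left of that of $a$ and $b\in B_\tau(a)$. Say that $b$ *sinks at* $v$ if it hits at least $\eta|A_v|$ alternatives there.

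Let $n_\tau(v)$ count the pairs $(b,v')$ such that $v'$ is $v$ or an ancestor and $b$ sinks at $v'$. Write $n_\tau(a)$ for its value at the leaf containing $h_a$. Then
$$\sum_aw(n_\tau(a))\le\eta^{-1}\sum_aw(c_\tau(a)).\tag{6}$$
To prove this, number the sinking pairs at each node consecutively, continuing the count from its parent. Give a pair numbered $j$ the value $w(j)-w(j-1)$. The left side of (6) counts each value at $v$ exactly $|A_v|$ times, and the pair hits at least $\eta|A_v|$ alternatives. The pairs hitting a fixed $a$ have distinct numbers, and there are at most $c_\tau(a)$ of them. By concavity, their values total at most $w(c_\tau(a))$.

Obtain $x^\tau$ from $x$ by cancelling the move of $b$ at $v$ unless $b$ sinks at $v$. Define
$$\Psi(x,\pi)=\sum_a\Big(\mathbb E_\tau\,w\big(\zeta n_\tau(a)+|P^{x^\tau,\pi}(a)\cap B_\tau(a)|\big)+\Delta_a(x)\Big).$$
Cancelling moves only enlarges the sets, so $\Psi\ge\Phi$.

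**Lemma 7.** *For the plan of Lemma 6, the expectation of $\Psi-\Phi$ is negligible.*

*Proof.* By (6), the terms $\zeta n_\tau(a)$ cost $O(\omega(\zeta)M/\eta)$, which is negligible. It remains to bound the effect of the cancellations.

Few alternatives move at any node $v$. If $b$ does, then $v$ is unspoiled, and $y_b-h_b\ge L_v/\gamma\ge2L_v$ by goodness. Either $|h_b-b|\ge L_v$, or else $b\in\hat v$ and $|y_b-b|\ge L_v$. So $b$ contributes at least $w(L_v)$ to $\mu_h(\hat v)+\mu_y(\hat v)$. Hence at most $2\theta^2R^2L_v$ alternatives move at $v$.

Now suppose a cancellation adds $b$ to $P^{x,\pi}(a)\cap B_\tau(a)$. Then $h_b<h_a$. At the node $v$ where these homes separate, $b$ moves but does not sink. By (1), the bad pairs $(h_b,h_a)$ cost $O(\omega(\gamma))\sum_ac_a$ in expectation.

Suppose the pair is good. By Lemma 4(a), the home child of $a$ contains at least $\gamma L_v-\kappa|v|\ge3\gamma L_v/4$ homes that are at most $h_a$. Fewer than $\eta|A_v|\le\gamma L_v/4$ of these alternatives are above $b$ in $\tau$. The rest are below $b$, and hence below $a$. Thus $L_v\le2c_\tau(a)/\gamma$.

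Summing over the nodes that contain $h_a$ and satisfy this bound, the number of such $b$ is at most $8\theta^2R^2c_\tau(a)/\gamma\le\gamma c_\tau(a)$. So the good pairs cost at most $\omega(\gamma)\sum_ac_a$. ∎

#### Step 6: Few orders suffice in each leaf

**Lemma 8.** *Given $A'\subseteq A$ of size $s$, we can compute in polynomial time a list of orders of $A'$ with the following property. For any offsets $o_\tau(a)\ge0$ that are monotone along each $\tau$, some listed order minimizes*
$$\mathbb E_\tau\sum_{a\in A'}w\big(o_\tau(a)+|P_\pi(a)\cap B_\tau(a)|\big)$$
*up to an additive error of $\zeta s\,w(s)$.*

*Proof.* Let $q$ be a large constant and $k=q^24^{q^2}$. If $s\le q^2$, list all orders. Otherwise, regard each order of $A'$ as cut into $q^2$ consecutive blocks of fixed sizes, each at most $2s/q^2$.

For rankings $\tau_1,\dots,\tau_k$ from the profile, restricted to $A'$, the *type* of $a$ is the tuple of its block indices. The *table* of an order records how many alternatives of each type lie in each of its blocks. For every $k$-tuple of rankings and every feasible table, list one order with that table. The list has polynomial size.

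Fix the offsets, and put $\psi_{\tau,a}(c)=w(o_\tau(a)+c)-w(o_\tau(a))$ for $0\le c\le s$. These values lie in $[0,w(s)]$, and $|\psi_{\tau,a}(c)-\psi_{\tau,a}(c')|\le w(|c-c'|)$. For fixed $c$, they are monotone in $a$ along $\tau$. Up to a constant, the objective is $\mathbb E_\tau G_\tau(\pi)$, where
$$G_\tau(\pi)=\sum_a\psi_{\tau,a}(|P_\pi(a)\cap B_\tau(a)|).$$

First we show that some $k$-tuple represents the profile for all $\pi$ at once. Replace each count by its estimate from $q^2$ independent uniform elements of $A'$, and average over this sample. By Jensen's inequality, $G_\tau(\pi)$ changes by at most $s\,w(s/q)$.

For a fixed $a$ and a fixed sample, the resulting term depends on $\pi$ through only $q^2$ bits. Draw $\tau_1,\dots,\tau_k$ independently. The maximum over these bits of the deviation of the term's empirical mean has expectation at most $2^{q^2}w(s)/\sqrt k=w(s)/q$. Hence some tuple satisfies
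$$\Big|\frac1k\sum_jG_{\tau_j}(\pi)-\mathbb E_\tau G_\tau(\pi)\Big|=O(\omega(1/q))\,s\,w(s)\qquad\text{for all }\pi .$$

Let $\pi^*$ be optimal, and let $\pi$ be the listed order with the same table for this tuple. There is a type-preserving bijection $\varphi$ taking each block of $\pi^*$ to the corresponding block of $\pi$. For each $\tau_j$, the count of $a$ under $\pi^*$ and that of $\varphi(a)$ under $\pi$ differ by at most $4s/q^2$. Round both to a common multiple $c\in[0,s]$ of $s/q$, at total cost $O(\omega(1/q))\,s\,w(s)$.

The map $\varphi$ preserves the blocks of $\tau_j$. For each of the $q+1$ values of $c$, monotonicity therefore gives
$$\sum_a|\psi_{\tau_j,\varphi(a)}(c)-\psi_{\tau_j,a}(c)|\le(2s/q^2)\,w(s).$$
So $\pi$ is optimal up to $O(\omega(1/q))\,s\,w(s)$, which suffices for large $q$. ∎

For fixed $x$, the part of $\Psi$ that depends on $\pi_u$ has the form in Lemma 8. Indeed, $n_\tau(a)$ and $P^{x^\tau,\pi}(a)\setminus A_u$ are the same for all $a\in A_u$. Leaves of length at most 1 have only one order. By (3) with $c=\delta$, restricting the other leaves to their lists costs $O(\zeta M/(\delta\theta))$, which is negligible.

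#### Step 7: Solving for the plan

We write the minimization of $\Psi$ as a tree program. Delete nodes without homes and put $\nu(u)=|A_u|$. The options of a leaf are its listed orders.

For each $b\in A_v$ and each child $u$ of $v$ strictly right of the home child of $b$, node $v$ owns a coordinate $z_{b,u}$. It indicates that $x(b,v)$ is strictly left of $u$. The polytope $X_v$ requires $z_{b,u}$ to be nondecreasing in $u$. Its integral points are exactly the choices of $x(\cdot,v)$, and the fees are affine in $z$.

For a fixed option, the cost of a leaf is a sum of concave nondecreasing functions of counts of coordinates. It is thus monotone and submodular. Let $g_{u,s}$ be its extension from Proposition 2. For a coordinate $i$ belonging to $b$ at $v$, the marginal values are at most $\nu(u)\lambda_i$, where
$$\lambda_i=\mathbb E_\tau\big[\mathbf 1[b\text{ sinks at }v]\;w'(\zeta n_\tau(v))\big]$$
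and $w'$ is the right derivative. Each pair $(b,v)$ has at most $R$ coordinates. By concavity, the $\lambda_i$ on the path to the leaf of $a$ sum to at most $(R/\zeta)\,\mathbb E_\tau w(\zeta n_\tau(a))$. So (6) gives $\Lambda=O(RM/(\zeta\eta))$.

The tree has polynomial size and logarithmic depth. Apply Theorem 4 with accuracy $\zeta^2$, so that its error is negligible. Rounding all coordinates at one uniformly random threshold gives a plan with the same expected cost. Convert this plan to a ranking $\sigma$ by Lemma 5.

Lemmas 5–8 give $\mathbb EF(\sigma)\le(1+O(\varepsilon))\mathrm{OPT}$. Applying Markov's inequality to $F(\sigma)-\mathrm{OPT}$ and rescaling $\varepsilon$ proves Theorem 3. ∎

### 6.6 Proof of Theorem 4

Let $1/\alpha$ be a large integer. We first achieve error $4\alpha\Lambda^+$, where $\Lambda^+=\nu(\mathrm{root})\max_vD(v)\ge\Lambda$. Fix an optimal solution $(z^*,s^*)$. Put $T=\alpha^{-2}$, and put $p_i=\nu(v)\lambda_i$ for $i\in I_v$, so that $\sum_ip_i=\Lambda$.

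**Descent with estimated gradients.** Given estimates $\hat G_i^t\in[0,1]$, define
$$l_t(z)=d(z)+\sum_ip_i\hat G^t_iz_i,\qquad H_t(z)=\frac1{2\alpha}\sum_ip_iz_i^2+\sum_{t'\le t}l_{t'}(z).$$
For $t=1,\dots,T$, let $z^t$ minimize $H_{t-1}+d$ over the feasible set. This is a separate convex quadratic program at each node, which we solve by a fixed polynomial-time algorithm.

By optimality of $z^t$, every feasible $z$ satisfies
$$H_t(z)-H_t(z^t)\ge\sum_ip_i\Big(\frac{(z_i-z_i^t)^2}{2\alpha}+\hat G_i^t(z_i-z^t_i)\Big)\ge-\frac{\alpha\Lambda}2 .$$
Hence $\min H_t\ge\min H_{t-1}+l_t(z^t)-\alpha\Lambda/2$. Telescoping gives $\sum_t(l_t(z^t)-l_t(z^*))\le\Lambda/\alpha$.

Let $(p_iG_i^t)_i$ be the computed subgradient of $\sum_ug_{u,s_u^*}$ at $z^t$. By convexity, the average cost of the solutions $(z^t,s^*)$ exceeds the optimum by at most
$$\alpha\Lambda+\frac1T\sum_t\sum_ip_i\,|G_i^t-\hat G_i^t|.\tag{7}$$

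**Messages.** In round $t$, each internal node receives a *message*, which is a word over $\{-1,0,1\}$. The messages on any root-to-leaf path have total length at most $k_t$. The *label* of a leaf in round $t$ consists of an option and all messages on its path from earlier rounds. Each leaf has at most $N_t$ possible labels, where we set
$$N_1=N,\qquad k_t=\lceil4\alpha^{-4}\ln N_t\rceil,\qquad N_{t+1}=N_t\,4^{\,k_t+\log_2N+1}.$$
Since $T$ is constant, every $N_t$ is polynomial in $N$.

The estimates at $v$ will depend only on the messages sent so far to $v$ and its ancestors. Inductively, a leaf $u$ and a round-$t$ label $\chi$ then determine an option and the blocks of $z^t$ on the path to $u$. They therefore determine a subgradient. Write its $i$th entry as $\nu(u)\lambda_i\phi_i(u,\chi)$, with $\phi_i\in[0,1]$.

For each $v$ and $t$, the algorithm draws in advance $k_t$ independent coordinates of $I_v$, with probabilities proportional to $\lambda_i$. A node whose $\lambda_i$ all vanish receives only empty messages.

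Messages are decoded from the root downward. Each leaf $u$ has a distribution $\beta_u$ over its labels, which is uniform at the start of the round. Suppose the $j$th symbol at $v$ is $c$ and the $j$th drawn coordinate is $i$. For each leaf $u$ below $v$, multiply $\beta_u(\chi)$ by $1+c\alpha\phi_i(u,\chi)/2$ and renormalize. When the message at $v$ ends, set
$$\hat G_i^t=\sum_{u\text{ below }v}\frac{\nu(u)}{\nu(v)}\,\mathbb E_{\chi\sim\beta_u}\phi_i(u,\chi)\qquad(i\in I_v).\tag{8}$$

All the $\phi_i$ can be tabulated, round by round, in polynomial time. For each $t$, dynamic programming finds the messages and options $s$ that minimize the cost of $(z^t,s)$. A state consists of a node and the messages at its ancestors, so there are polynomially many states. The algorithm returns the best solution over all $t$.

**Good messages exist.** Suppose the messages of earlier rounds have been chosen. Together with $s^*$, they give each leaf a true label $\chi_u$. Then $G^t_i$ is the right side of (8) with each $\beta_u$ replaced by the point mass at $\chi_u$.

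Call $i\in I_v$ *wrong* if the current value of (8) differs from $G_i^t$ by more than $\alpha$. Extend the message at $v$ as long as the path's budget allows it and the wrong coordinates carry more than an $\alpha$ fraction of $\sum_{i\in I_v}\lambda_i$. Append the sign of $G_i^t-\hat G_i^t$ if the next drawn coordinate $i$ is wrong, and append 0 otherwise.

Consider the potential $\sum_u\nu(u)\ln(1/\beta_u(\chi_u))$. It is nonnegative and starts at no more than $\nu(\mathrm{root})\ln N_t$. We have $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. So a nonzero symbol at $v$ lowers the potential by at least
$$\nu(v)\Big(\frac\alpha2|G_i^t-\hat G_i^t|-\frac{\alpha^2}4\Big)\ge\frac{\alpha^2\nu(v)}4 .$$
Given the past, each symbol is nonzero with probability at least $\alpha$. Therefore
$$\mathbb E\sum_v\nu(v)\cdot(\text{message length at }v)\le4\alpha^{-3}\nu(\mathrm{root})\ln N_t\le\alpha k_t\,\nu(\mathrm{root}).$$

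Thus the leaves whose paths exhaust the budget have expected mass at most $\alpha\,\nu(\mathrm{root})$. The nodes stopped by the budget contribute at most $\alpha\Lambda^+$ to the expectation of $\sum_ip_i|G_i^t-\hat G_i^t|$. The other nodes contribute at most $2\alpha\Lambda$. By (7), the expected error is at most $4\alpha\Lambda^+$.

**From $\Lambda^+$ to $\Lambda$.** Let $k=\lceil4/\varepsilon\rceil$, and choose $r$ uniformly from $\{0,\dots,k-1\}$. Let $\Theta(v)$ be the largest number of the form $2^{r+kj}$, with $j\in\mathbb Z$, that is at most $D(v)$. Put $\Theta(v)=0$ if $D(v)=0$. Then $\mathbb E\,\Theta(v)\le2D(v)/k$.

In each $g_{u,s}$, substitute 1 for the coordinates of all ancestors $v$ with $\Theta(v)<\Theta(u)$. Their bounds $\lambda_i$ sum to at most $\Theta(u)$. The substitution therefore raises the function by an amount between 0 and $\nu(u)\Theta(u)$. The expected total loss is at most $2\Lambda/k\le\varepsilon\Lambda/2$.

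The modified problem splits into independent problems, one for each maximal connected set of nodes with equal $\Theta$. Make each of them a tree program by replacing every child outside the set with a leaf of the same mass and zero cost. A component with top node $v$ has $\Lambda^+\le2^k\nu(v)\Theta(v)$. The distinct positive values of $\Theta$ along a path grow geometrically, so these bounds sum to at most $2^{k+1}\Lambda$.

Solving each component with $\alpha\le\varepsilon2^{-k-4}$ adds expected error at most $\varepsilon\Lambda/2$. This proves Theorem 4. ∎
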